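\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Res}{\ensuremath{\mathsf{Res}}\xspace}
\newcommand{\tRes}[1]{\ensuremath{\mathsf{Res}^{*}(#1)}\xspace}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\centerline{\bf \Large Sharp bounds between $\tRes{l}$ size and \Res width}
\centerline{(how far two simulations of Massimo Lauria can be improved)}
\bigskip
\bigskip

Lauria~\cite{lau13} related tree-like $l$-DNF resolution, $\tRes{l}$, to narrow resolution by two simulations. A $\tRes{l}$ refutation of a $k$-CNF with $L$ leaves yields a \Res refutation of width $l\lceil\log L\rceil+\max\{k,l\}$. A \Res refutation of width $w$ and size $S$ yields a $\tRes{w}$ refutation with $O(S)$ lines. This note finds the limit of the width in the first simulation and of the term size in the second.

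The first can be improved. We replace $l\lceil \log L\rceil$ by $\log_\lambda L$, where $\lambda>1$ solves $\lambda^{l}=\lambda^{l-1}+1$. For $l=2$ the base is the golden ratio, and for large $l$ the gain is a factor $(1+o(1))\log l$. We then build $3$-CNFs showing that the new bound is optimal, leading constant included, whenever $\log L/\log(l+1)\to\infty$.

In the second simulation not even one literal per term can be saved. For all $w\geq3$ and $S\geq w^6$ we build a $3$-CNF that has a \Res refutation of width $w$ and size $O(S)$, but needs $2^{\Omega(S^{1/3}/w^2)}$ leaves in $\tRes{w-1}$.

\section*{References}

For $l=1$, Theorem~\ref{thm:upper} is the tree-like size-width relation of Ben-Sasson and Wigderson~\cite{bw01}. Our proof is the induction of~\cite{lau13} with its two cases weighted differently. Unequal weights on the two answers to a query also appear in~\cite{bgl13}. Papamakarios and Razborov~\cite{pr22} show that width and the logarithm of tree-like $R(\log)$ size are equivalent up to polynomials and $\log n$ factors, a coarser scale than the one studied here.

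We know of no earlier examples that match the dependence on both $l$ and $L$, as those of Theorem~\ref{thm:tight} do. Their analysis uses the families of partial assignments of~\cite{egm04,ad08}. One gadget is based on the ordering principle, whose short refutations and large width are known from~\cite{sta96,bg01}.

Esteban, Galesi and Messner~\cite{egm04} proved that the systems $\tRes{l}$ form a strict hierarchy, using generalized pebbling formulas whose clauses widen with $l$. For constant $l$ their gap in size is larger than ours. Johannsen~\cite{joh13} separated the levels of the related hierarchy $\mathsf{RTL}(l)$ for $l=O(\log n)$. Theorem~\ref{thm:term} is new in that the formulas are $3$-CNFs, the level may be polynomial in the formula size, and the upper bound is a \Res refutation whose width equals the level. Its proof uses pebbling formulas~\cite{bw01} as components and ends with a Prover--Delayer argument in the manner of~\cite{pi00}.

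\section*{Preliminaries}

Clauses and terms are sets of literals. Terms are nonempty, and $\neg T$ is the clause made of the negated literals of the term $T$. A partial assignment is a consistent set of literals. Logarithms without a subscript are binary.

\textbf{\Res}: from $A\vee x$ and $B\vee\neg x$ infer $A\vee B$. We also allow weakening and the axioms $x\vee\neg x$, since both can be removed from a refutation at no cost in size or width. We write $W(F)$ for the least width of a refutation of $F$.

\textbf{$\tRes{l}$}: as in~\cite{lau13}, derivations are trees of $l$-DNFs. The leaves are initial clauses or axioms $T\vee\neg T$, and the only rule infers $A\vee B$ from $A\vee T$ and $B\vee\neg T$, where $|T|\leq l$. We write $L_l(F)$ for the least number of leaves in a refutation of $F$.

\textbf{$l$-trees}: an $l$-tree is a binary tree whose inner nodes query terms of size at most $l$. Each node has a set of clauses called \emph{hypotheses}, which is empty at the root unless stated otherwise. The \emph{true} edge of a query $T$ adds the unit clauses $x$ for $x\in T$, and the \emph{false} edge adds the clause $\neg T$. The tree is \emph{closed} for $F$ if at every leaf some clause $C$, either in $F$ or a hypothesis, is \emph{falsified}: for each $x\in C$ the unit clause $\neg x$ is a hypothesis.

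The following correspondence is standard. We check that it is exact for the rules above.

\begin{lemma}\label{lmm:tree}
$L_l(F)$ is the least number of leaves of an $l$-tree closed for $F$.
\end{lemma}

\begin{proof}
Given a refutation, let each cut on $T$ query $T$, with the false edge leading to the premise $A\vee T$. By induction from the root, $\neg U$ is a hypothesis for every term $U$ of the current line. Hence the tree is closed.

Conversely, take a closed tree whose root has a set $\Gamma$ of hypotheses, each of width at most $l$. By induction on the number of leaves we derive, with no more leaves, a DNF whose terms $U$ all have $\neg U\in\Gamma$. A leaf that falsifies $C\in F$ gives $C$, and a leaf that falsifies $\neg T\in\Gamma$ gives the axiom $T\vee\neg T$. If the root queries $T$, the true subtree gives $B\vee\neg T'$ with $T'\subseteq T$ and $B$ as required. If $T'$ is empty we are done. Otherwise the false subtree stays closed when the hypothesis $\neg T$ is replaced by $\neg T'$. So it gives $A$ or $A\vee T'$ with $A$ as required, and in the second case we cut on $T'$.
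\end{proof}

\textbf{The base $\lambda$}: for $l\geq1$ let $\lambda=\lambda_l\in(1,2]$ be the solution of
$$
\lambda^{-1}+\lambda^{-l}=1 .
$$
We have $\lambda^{l-1}\leq l$. Otherwise $l\geq2$ and $\lambda-1=\lambda^{1-l}<1/l$, so that $\lambda^{l-1}<(1+1/l)^{l-1}<l$. Hence $2\leq\lambda^l\leq l+1$. As $l\to\infty$, the number $\theta=l\ln\lambda$ satisfies $\theta/l\to0$ and $e^{-\theta}=1-e^{-\theta/l}$. Thus $\theta e^{\theta}\sim l$, so $\theta\sim\ln l$ and
$$
\log_\lambda L=(1+o(1))\,\frac{l\log L}{\log l}.
$$

\section*{Main statements}

All implicit constants are absolute.

\begin{theorem}\label{thm:upper}
Every unsatisfiable $k$-CNF $F$ has $W(F)\leq\log_\lambda L_l(F)+\max\{k,l\}$.
\end{theorem}

For example, a $3$-CNF of size $n$ that needs width $w\geq n^{\Omega(1)}$ has no polynomial size $\tRes{l}$ refutation for any $l=o(w)$. The bound of~\cite{lau13} gives this only for $l=o(w/\log n)$.

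\begin{theorem}\label{thm:tight}
Let $l\geq1$.
\begin{enumerate}
\item[(a)] For every $w\geq1$ there is a $3$-CNF $F$ with $W(F)\geq w$ and $L_l(F)=O\big(l^4(w+l)\lambda^w\big)$.
\item[(b)] For all $d,p\geq1$ there is a $3$-CNF $F$ with at most $(2ldp)^{O(1)}\lambda^{2p}$ clauses such that $W(F)\geq dp$ and $L_l(F)\leq\big((2ldp)^{O(1)}\lambda^{p}\big)^{d+2}$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:upper} and part (a) leave a gap of a factor $(2l)^{O(1)}w$ in the number of leaves, which we do not close. They determine the width asymptotically:
$$
\max\{W(F): F\text{ a $3$-CNF},\ L_l(F)\leq L\}=(1+o(1))\log_\lambda L
\qquad\text{as } \frac{\log L}{\log(l+1)}\to\infty .
$$

Part (b) shows that the bound stays optimal for refutations much larger than the formula. Let $l,d=n^{o(1)}$, $d\to\infty$ and $p=\lceil\log_\lambda n\rceil$. Then $F$ has at most $n^{2+o(1)}$ clauses, has a refutation with at most $n^{(1+o(1))d}$ leaves, and needs width $d\log_\lambda n$. This covers the quasi-polynomial $\tRes{\mathsf{polylog}}$ refutations of~\cite{lau13}.

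\begin{theorem}\label{thm:term}
For all $w\geq3$ and $B\geq1$ there is a $3$-CNF $F$ with $O(w^6B^3)$ clauses that has a \Res refutation of width $w$ and size $O(w^6B^3)$, while $L_{w-1}(F)\geq2^B$.
\end{theorem}

By~\cite[Lemma~2]{lau13} this formula has a $\tRes{w}$ refutation with $O(w^6B^3)$ lines. So for each fixed $\varepsilon>0$, $3$-CNFs with $O(S)$ clauses separate $\tRes{w}$ from $\tRes{w-1}$ exponentially, for all $3\leq w\leq S^{1/6-\varepsilon}$.

\section*{Proof of the narrower \Res simulation}

Theorem~\ref{thm:upper} follows from Lemma~\ref{lmm:tree} and the case $\Gamma=\emptyset$ of the next lemma.

\begin{lemma}\label{lmm:upper}
Let $F$ be a $k$-CNF, let $K=\max\{k,l\}$, and let $\Gamma$ be a set of clauses of width at most $l$. Suppose that an $l$-tree with $L$ leaves and hypotheses $\Gamma$ at the root is closed for $F$. Then $G=F\cup\Gamma$ has a \Res refutation of width at most $K+\log_\lambda L$.
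\end{lemma}

\begin{proof}
We use the following fact from~\cite{bw01}.
\begin{quote}
$(*)$ If $G$ together with the unit clauses $x\in U$ has a refutation of width $u$, then $G$ derives $\neg U$ in width $u+|U|$.
\end{quote}
To see it, add $\neg U$ to every line. Each of the unit clauses becomes a weakening of an axiom.

We argue by induction on $L$. If $L=1$, resolve the falsified clause with the unit hypotheses. Otherwise the root queries a term $T$, with $L_0$ leaves below the false edge and $L_1$ below the true edge. By induction $G\cup\{\neg T\}$ has a refutation $\Pi_0$ of width at most $K+\log_\lambda L_0$. Likewise $G$ with the unit clauses $x\in T$ has a refutation $\Pi_1$ of width at most $K+\log_\lambda L_1$. Since $L_0+L_1=\lambda^{-1}L+\lambda^{-l}L$, one of two cases holds.

\medskip
\textbf{($L_1\leq\lambda^{-l}L$)}: applying $(*)$ to $\Pi_1$ derives $\neg T$ from $G$ in width $K+\log_\lambda L_1+l\leq K+\log_\lambda L$. Continue with $\Pi_0$.

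\medskip
\textbf{($L_0\leq\lambda^{-1}L$)}: for $x\in T$ the clause $\neg T$ is a weakening of $\neg x$, so $\Pi_0$ gives a refutation of $G\cup\{\neg x\}$. By $(*)$, $G$ derives $x$ in width $K+\log_\lambda L_0+1\leq K+\log_\lambda L$. Derive every $x\in T$ in this way and continue with $\Pi_1$.
\end{proof}

\section*{Proof of the width lower bounds}

The examples for Theorem~\ref{thm:tight} are easiest to describe as sets of $l$-DNFs, so we first show how to turn such a set into a $3$-CNF. The usual translation names each term by a new variable. It is of no use here, because one literal would then record the value of $l$ literals.

Let $\Phi$ be a set of $l$-DNFs with consistent terms. A CNF is the case $l=1$. An $l$-tree is \emph{closed} for $\Phi$ if at each leaf there is $D\in\Phi$ such that $\neg U$ is a hypothesis for every term $U$ of $D$. A \emph{$w$-family} for $\Phi$ is a nonempty set $\cH$ of partial assignments, closed under subsets, such that for every $\rho\in\cH$ with $|\rho|<w$:
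\begin{itemize}
\item for each $D\in\Phi$, some member of $\cH$ contains $\rho$ and a term of $D$;
\item for each variable of $\Phi$, some member of $\cH$ contains $\rho$ and assigns that variable.
\end{itemize}

A CNF $F$ with a $w$-family has $W(F)\geq w$ (see~\cite{egm04,ad08}). Indeed, in a narrower refutation take the first clause falsified by some $\rho\in\cH$, and shrink $\rho$ so that $|\rho|<w$. The clause is not initial, by the first property. It is not a resolvent, by the second. It is clearly not an axiom or a weakening.

An \emph{$l$-encoding} of an $l$-DNF $D=T_1\vee\dots\vee T_t$ is a CNF $G_D$ over the variables of $D$ and some \emph{private} variables. It comes with nonempty sets $\cM_1,\dots,\cM_t$ of total assignments to the private variables such that:
\begin{enumerate}
\item[(E1)] if $\mu\in\cM_j$, then $\mu\cup T_j$ satisfies every clause of $G_D$;
\item[(E2)] if fewer than $l$ literals lie in a common member of some $\cM_i$, then for every $j$ they lie in a common member of $\cM_j$.
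\end{enumerate}

\begin{lemma}\label{lmm:enc}
Let each $D\in\Phi$ have an $l$-encoding $G_D$, with disjoint sets of private variables. If $\Phi$ has a $w$-family, then so does $\bigwedge_{D}G_D$.
\end{lemma}

\begin{proof}
Let $\cH$ be the family for $\Phi$. For a partial assignment $\pi$, write $\pi_0$ for its part on the variables of $\Phi$ and $\pi_D$ for its part on the private variables of $G_D$. Put $\pi$ in $\cH'$ if there are $\rho\in\cH$ with $\rho\supseteq\pi_0$ and, for each $D$, an index $j(D)$ and $\mu_D\in\cM_{j(D)}$ such that $\mu_D\supseteq\pi_D$ and
$$
T_{j(D)}\subseteq\rho\qquad\text{whenever }|\pi_D|\geq l .
$$
The set $\cH'$ is nonempty and closed under subsets.

Let $\pi\in\cH'$ with $|\pi|<w$. Shrink $\rho$ to the union of $\pi_0$ and the terms $T_{j(D)}$ with $|\pi_D|\geq l$. Now $|\rho|\leq|\pi|<w$. To assign a variable of $\Phi$, extend $\rho$ within $\cH$ and copy the value to $\pi$.

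For the other requirements fix $D$. If $|\pi_D|<l$, extend $\rho$ within $\cH$ to contain a term $T_j$ of $D$, set $j(D)=j$, and choose $\mu_D$ anew by (E2). Whatever the size of $\pi_D$, we now have $T_{j(D)}\subseteq\rho$. Hence $\pi\cup\mu_D\cup T_{j(D)}\in\cH'$. This assignment sets all private variables of $G_D$, and it satisfies $G_D$ by (E1).
\end{proof}

\begin{lemma}\label{lmm:cnf}
Let $\Phi$ consist of $m$ $l$-DNFs with at most $t$ terms each. Suppose that $\Phi$ has a $w$-family and a closed $l$-tree with $N$ leaves. Then there is a $3$-CNF $F$ with $O(l^3tm)$ clauses such that $W(F)\geq w$ and $L_l(F)=O(l^3tN)$.
\end{lemma}

\begin{proof}
We encode twice: first each DNF by clauses, then each long clause by $3$-clauses.

\medskip
\textbf{First encoding}: let $D=T_1\vee\dots\vee T_t$. The private variables are $o_{ab}$ for $0\leq a<b\leq l$, and $z_{a,j}$ for $0\leq a\leq l$ and $1\leq j\leq t$. Write $o_{ba}$ for $\neg o_{ab}$, read $o_{ab}$ as ``$a$ precedes $b$'', and put $K_a=\bigwedge_{b\neq a}o_{ab}$. The clauses of $G_D$ are
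\begin{align}
&\neg o_{ab}\vee\neg o_{bc}\vee\neg o_{ca} &&\text{for distinct $a,b,c$,}\label{eq:cycle}\\
&z_{a,1}\vee\dots\vee z_{a,t} &&\text{for all $a$,}\label{eq:choice}\\
&\neg K_a\vee\neg z_{a,j}\vee x &&\text{for all $a$, all $j$ and all $x\in T_j$.}\label{eq:link}
\end{align}
Let $\cM_j$ consist of the assignments that describe a linear order, satisfy~(\ref{eq:choice}), and make $z_{a,j}$ the only true variable among $z_{a,1},\dots,z_{a,t}$ when $a$ is the first element. Property (E1) is immediate.

For (E2), say that the literals $o_{ba}$, $z_{a,i}$ and $\neg z_{a,i}$ \emph{spoil} $a$. Each literal spoils one element, so fewer than $l$ literals leave some $a$ unspoiled. Take a member of $\cM_i$ that contains them, move $a$ to the front of the order, and reset $z_{a,1},\dots,z_{a,t}$ so that only $z_{a,j}$ is true. The result lies in $\cM_j$ and still contains the given literals.

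\medskip
\textbf{Second encoding}: replace each clause $x_1\vee\dots\vee x_s$ with $s>3$ by
$$
x_1\vee e_1,\qquad \neg e_{i-1}\vee x_i\vee e_i\quad(1<i<s),\qquad\neg e_{s-1}\vee x_s .
$$
This is a $1$-encoding, in which the only member of $\cM_j$ makes $e_i$ true exactly for $i<j$. A shorter clause is its own $1$-encoding. The resulting $3$-CNF $F$ has $O(l^3tm)$ clauses, and two applications of Lemma~\ref{lmm:enc} give $W(F)\geq w$.

\medskip
\textbf{The refutation}: consider a leaf of the tree for $\Phi$, with hypotheses $\neg T_1,\dots,\neg T_t$ for some $D$. By Lemma~\ref{lmm:tree} it suffices to attach there a tree with $O(l^3t)$ leaves that is closed for $F$.

For $a\leq r$ let $K_a^r=\bigwedge_{b\leq r,\,b\neq a}o_{ab}$. Query $K_a^r$ for $r=l,l-1,\dots,1$ and $a=0,\dots,r$, always continuing along the false edge. The last two terms are $o_{01}$ and $\neg o_{01}$, so the leaf at the end of this path falsifies a hypothesis.

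On the true edge of $K_a^r$ with $r<l$, query $o_{a,r+1}$. If it is true, the hypothesis $\neg K_a^{r+1}$ is falsified. If it is false, query in turn $o_{r+1,b}$ for $b\leq r$, $b\neq a$. A false answer gives the cycle $a,b,r+1$, which falsifies a clause~(\ref{eq:cycle}). If all answers are true, the hypothesis $\neg K_{r+1}^{r+1}$ is falsified. So far we have $O(l^3)$ leaves.

On the true edge of $K_a^l=K_a$, query $z_{a,1},z_{a,2},\dots$ until some $z_{a,j}$ is true. If none is, a clause~(\ref{eq:choice}) is falsified. Otherwise query the literals of $T_j$ in turn. A false answer falsifies a clause~(\ref{eq:link}), and if all are true then $\neg T_j$ is falsified.

Finally, where a clause of $G_D$ with $s>3$ literals is falsified, query its variables $e_1,e_2,\dots$ until one is false or none is left. This gives $s$ leaves, each falsifying a clause of $F$. The total is $O(l^3)+(l+1)\cdot O(t+tl^2)=O(l^3t)$.
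\end{proof}

Define $l$-trees $\cT_q$ as follows. For $q\leq0$, $\cT_q$ is a leaf. For $q>0$ the root queries a conjunction of $l$ new variables, the false subtree is $\cT_{q-1}$, and the true subtree is $\cT_{q-l}$. All nodes use disjoint sets of variables. By induction, for $q\geq1-l$ the tree has at most $\lambda^{q+l-1}\leq l\lambda^q$ leaves.

For a leaf $a$ of an $l$-tree, let $D_a$ be the DNF whose terms are the negations of the hypotheses at $a$. A total assignment satisfies $D_a$ exactly when it does not lead to $a$.

\begin{proof}[Proof of Theorem~\ref{thm:tight}(a)]
Let $\Phi$ consist of the DNFs $D_a$ for the leaves $a$ of $\cT_w$. Then $\cT_w$ is closed for $\Phi$. A false edge lowers the index by $1$ and adds one hypothesis. A true edge lowers it by $l$ and adds $l$ hypotheses. So $D_a$ has between $w$ and $w+l-1$ terms, on pairwise disjoint sets of variables. An assignment to fewer than $w$ variables avoids one of these terms. Hence the set of all partial assignments is a $w$-family, and Lemma~\ref{lmm:cnf} applies with $t=w+l-1$ and $N\leq l\lambda^w$.
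\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}(b)]
We first claim that for every partial assignment $\tau$, at least $\lambda^{q-|\tau|}$ leaves of $\cT_q$ are reached by extensions of $\tau$. This is clear for $q\leq0$. For $q>0$ we use induction. If $\tau$ falsifies the root term, it assigns at least one variable of that term, and the false subtree supplies $\lambda^{(q-1)-(|\tau|-1)}$ leaves. If $\tau$ satisfies it, the true subtree supplies $\lambda^{(q-l)-(|\tau|-l)}$ leaves. Otherwise both subtrees can be reached, and they supply $(\lambda^{-1}+\lambda^{-l})\lambda^{q-|\tau|}$ leaves. This proves the claim.

Put $q=p+\lceil\log_\lambda p\rceil$. Replace each leaf of $\cT_q$ by a \emph{tail}, which queries $d$ new variables in turn until one is true. Label the $d+1$ leaves of each tail by the \emph{holes} $1,\dots,d+1$. The new tree has $N\leq2(d+1)lp\lambda^p$ leaves. If $|\tau|<p$, the claim gives at least $p$ reachable tails, and $\tau$ assigns no variable in one of them. So $\tau$ can be extended to reach any prescribed hole.

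Take $d+2$ copies of this tree on disjoint variables, and call them \emph{pigeons}. Let $\Phi$ contain $D_a\vee D_{a'}$ whenever $a$ and $a'$ are leaves of different pigeons labelled by the same hole. There are at most $(d+2)^2N^2$ such DNFs, each with at most $2(q+l+d)$ terms. Running the pigeons one after another gives a tree closed for $\Phi$ with $N^{d+2}$ leaves.

Call a pigeon \emph{heavy} for $\rho$ if $\rho$ assigns at least $p$ of its variables. Put $\rho$ in $\cH$ if it can be completed on its heavy pigeons so that they reach distinct holes. This set is nonempty and closed under subsets. If $\rho\in\cH$ and $|\rho|<dp$, at most $d-1$ pigeons are heavy. Given any two pigeons, we can therefore complete $\rho$ on them and on the heavy ones, so that all these pigeons reach distinct holes. The result is in $\cH$. It assigns all variables of the two pigeons and satisfies every DNF on that pair. So $\cH$ is a $dp$-family. Since $q\leq p+l\log p+1$, Lemma~\ref{lmm:cnf} gives the stated bounds.
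\end{proof}

\section*{Proof of the $\tRes{w-1}$ lower bound}

The formula for Theorem~\ref{thm:term} sends a signal of $w$ true variables through a network. Width $w$ is enough to follow the signal. Fewer than $w$ true variables, however, can always be explained as noise that dies out nearby.

\medskip
\textbf{Pipes}: a \emph{pipe} has variables $y_1,\dots,y_r$, where $r=w^3+w$, and clauses
$$
\neg y_t\vee\neg y_{t+1}\vee y_{t+w}\qquad(1\leq t\leq r-w).
$$
Its first $w$ variables form its \emph{entry} and its last $w$ form its \emph{exit}. It is \emph{quiet} if all exit variables are false. For a set $X$ of its variables, $\cl(X)$ is the least superset of $X$ closed under these implications. To \emph{fill} the pipe from $X$ is to make $\cl(X)$ true and the other variables false.

\begin{lemma}\label{lmm:pipe}
Fill a pipe from $E\cup A$, where $E$ is a subset of the entry and $|E|+|A|<w$. Then some entry variable is false. The true exit variables all belong to $\cl(A)$, and there are at most $|A|$ of them.
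\end{lemma}

\begin{proof}
Identify variables with their indices and let $X=\cl(E\cup A)$. If $t\in X\setminus(E\cup A)$, then both $t-w$ and $t-w+1$ are in $X$. So every element of $X$ is congruent modulo $w$ to an element of $E\cup A$. Hence $X$ misses a residue class, and with it an entry variable. In the same way $\cl(A)$ meets at most $|A|$ classes, so it contains at most $|A|$ exit variables.

Split the positions after the entry into $w$ blocks of length $w^2$. One block avoids $A$. Suppose that $X$ contains one of its last $w$ positions, say $t$. Then $t-j(w-1)$ lies in the block and in $X$ for $j=0,\dots,w-1$. These numbers cover all residue classes, which is impossible. So $X$ misses these $w$ consecutive positions. By induction every later element of $X$ is in $\cl(A)$: either it is in $A$, or both its premises also lie after this gap. No exit variable precedes the gap, so the lemma follows.
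\end{proof}

\textbf{The formula}: let $h=2wB+1$. There are \emph{hubs} arranged in layers $0,\dots,h$. Layer $0$ has a single hub, the \emph{source}, and every other layer has $h$ hubs. A hub $v$ in the last layer consists of one pipe $R_v$. Any other hub $v$ is a full binary tree of pipes with root $R_v$ and $h$ leaves. These leaves are called \emph{legs}, and one of them \emph{leads} to each hub of the next layer.

A list of literals $(f_1,\dots,f_w)$ \emph{feeds} a pipe if the formula contains the clauses $\neg f_i\vee y_i$ for its entry variables $y_1,\dots,y_w$. Each inner pipe of a tree has a \emph{switch} variable $b$. If its exit is $(e_1,\dots,e_w)$, its two children are fed by
$$
(\neg b,e_2,e_3,\dots,e_w)\qquad\text{and}\qquad(b,e_1,e_3,\dots,e_w)
$$
respectively. The switch \emph{selects} the child whose list begins with a true literal. The exit of each leg feeds the root of the hub to which it leads. Finally, the root of the source has the unit clauses $y_1,\dots,y_w$, and each root in the last layer has the unit clause $\neg y_1$. This defines a $3$-CNF $F$ with $O(h^3w^3)=O(w^6B^3)$ clauses.

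\begin{lemma}\label{lmm:narrow}
$F$ has a \Res refutation of width $w$ and size $O(h^3w^3)$.
\end{lemma}

\begin{proof}
Working backwards, we derive $\neg y_1\vee\dots\vee\neg y_w$ for every pipe. In the last layer this is a weakening of a unit clause. Once we have it for a pipe, $w$ steps give $\neg f_1\vee\dots\vee\neg f_w$ for any list that feeds that pipe. This yields the clause $\neg e_1\vee\dots\vee\neg e_w$ for the exit of a leg. For an inner pipe we obtain the same clause by resolving the clauses of its two lists on $b$. Inside a pipe, one step turns $\neg y_{t+1}\vee\dots\vee\neg y_{t+w}$ into $\neg y_t\vee\dots\vee\neg y_{t+w-1}$. At the source we finish with the unit clauses.
\end{proof}

\textbf{Scenarios}: the variables of a hub are those of its pipes and switches. The clauses of a hub are the clauses of its pipes, the clauses feeding its pipes, and its unit clauses. Each of them contains a variable of the hub. A variable \emph{touches} its own hub and, if it lies in a leg, the hub to which that leg leads. A partial assignment touches what its variables touch.

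A \emph{path} consists of one hub from each of the layers $0,\dots,i$, for some $i$, together with the legs joining them. Its last hub is its \emph{head}. A \emph{scenario} is a pair $(M,Q)$ of a total assignment and a path such that:
\begin{enumerate}
\item[(S1)] $M$ satisfies the clauses of all hubs other than the head of $Q$;
\item[(S2)] every leg not on $Q$ has a false entry variable;
\item[(S3)] every leg not on $Q$ that leads to a hub of $Q$ is quiet.
\end{enumerate}

A pair $(\rho,P)$ is a \emph{position} if $\rho$ does not touch the head of $P$ and there is a scenario $(M,P)$ with $M\supseteq\rho$. A partial assignment $\sigma$ is \emph{possible} at this position if there is a scenario $(M,Q)$ such that:
\begin{itemize}
\item $M\supseteq\rho\cup\sigma$ and $Q$ extends $P$;
\item $\rho$ touches no hub of $Q$ from the head of $P$ onwards;
\item $\sigma$ does not touch the head of $Q$.
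\end{itemize}
Subsets of possible assignments are possible. By (S1), no possible assignment falsifies a clause of $F$.

The empty assignment and the path consisting of the source form a position. To see this, make all root pipes false and set the switches arbitrarily. Then go down each tree, filling each pipe from the entry variables forced by its list. By Lemma~\ref{lmm:pipe} every pipe is quiet and has at most one true entry variable.

\begin{lemma}\label{lmm:extend}
Let $(\rho,P)$ be a position whose head is not in the last layer, and let $X$ be a set of variables with $2(|\rho|+|X|)<h$. Then some assignment to $X$ is possible.
\end{lemma}

\begin{proof}
Take a scenario $(M,P)$ with $M\supseteq\rho$, and let $u$ be the head of $P$. A variable touches at most two hubs, so some hub $u'$ of the next layer is touched by neither $\rho$ nor $X$. We make three changes to $M$, none involving a variable of $\rho$.

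First, in $u$, make all pipes on the route from $R_u$ to the leg leading to $u'$ entirely true, and let the switches select this route. Fill the other pipes of $u$, top down, from the entry variables forced by their lists. Each of these lists contains a false literal: the switch literal if the parent is on the route, and otherwise an exit variable of the quiet parent. By Lemma~\ref{lmm:pipe} each of these pipes is quiet and has a false entry variable. All clauses of $u$ now hold.

Second, refill every other leg leading to $u'$ from its true entry variables. Its entry does not change, and by (S2) and Lemma~\ref{lmm:pipe} it becomes quiet. Third, make all pipes of $u'$ false.

Every changed leg that leads to a hub other than $u'$ is now quiet, so the clauses feeding those hubs still hold. Hence the new assignment and the path $P$ extended by $u'$ form a scenario. It shows that the restriction of the new assignment to $X$ is possible.
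\end{proof}

The next lemma is where the bound $w-1$ on the term size is used.

\begin{lemma}\label{lmm:local}
Let $\sigma$ be possible at $(\rho,P)$, with $|\sigma|<w$. Then there is a position $(\rho\cup\sigma,P')$ such that $P'$ has at most $2w$ more hubs than $P$, and every assignment possible there is also possible at $(\rho,P)$.
\end{lemma}

\begin{proof}
Let $(M,Q)$ witness that $\sigma$ is possible, and let $v$ be the head of $Q$. Let $u$ be the first hub of $Q$, from the head of $P$ onwards, that $\sigma$ does not touch. It exists because $\sigma$ does not touch $v$. Let $P'$ be the part of $Q$ that ends at $u$. Since $\sigma$ touches fewer than $2w$ hubs, $P'$ is short enough. Since $\rho$ touches no hub of $P'$ from the head of $P$ onwards, the claim about possible assignments follows from the definition. It remains to find a scenario $(M',P')$ with $M'\supseteq\rho\cup\sigma$. If $u=v$ we take $M'=M$, so assume $u\neq v$.

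Let $U$ be the set of hubs of $Q$ from $u$ onwards. Their pipes form one tree with root $R_u$, in which each leg of $Q$ is the parent of the root that it feeds. We change $M$ only on the variables of $U$, none of which occurs in $\rho$.

For a pipe $\alpha$ of this tree, let $A_\alpha$ be the set of its variables that $\sigma$ makes true, called its \emph{seeds}. Going top down, fill $\alpha$ from $E_\alpha\cup A_\alpha$. Here $E_\alpha$ is the set of entry variables forced by the list coming from its parent, and is empty for $R_u$. We choose the switches along the way so that
\begin{equation}\label{eq:small}
|E_\alpha|+|A_\alpha|<w\qquad\text{for every pipe $\alpha$ of the tree.}
\end{equation}
This holds for $R_u$. If it holds for $\alpha$ and $\beta$ is a child of $\alpha$, then Lemma~\ref{lmm:pipe} gives $|E_\beta|\leq|A_\alpha|+1$ when a switch selects $\beta$, and $|E_\beta|\leq|A_\alpha|$ otherwise. There are at most $w-1$ seeds in all, so only selected children need attention.

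\medskip
\textbf{(At most $w-2$ seeds)}: keep the switches of $M$. Then~(\ref{eq:small}) holds. By (S1) and induction down the tree, every pipe variable outside $v$ that is true in $M'$ is true in $M$. As $\sigma$ has no variable in $v$, its negative literals are respected. Hence $M'\supseteq\sigma$.

\medskip
\textbf{(Exactly $w-1$ seeds)}: now $\sigma$ consists of the seeds alone, so $M'\supseteq\sigma$ however we set the switches. Let $\alpha$ be a pipe with a switch. If $|A_\alpha|\leq w-2$, select a child $\beta$ with the fewest seeds. Either $\beta$ has no seed or its sibling has one, so $|A_\alpha|+|A_\beta|\leq w-2$ and~(\ref{eq:small}) holds for $\beta$. If $|A_\alpha|=w-1$, the children have no seeds. By Lemma~\ref{lmm:pipe} some exit variable of $\alpha$ is false, and it occurs in at least one of the two lists. Select a child fed by such a list. Again~(\ref{eq:small}) holds.

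\medskip
We check that $(M',P')$ is a scenario. Property (S2) holds for the legs in $U$ by~(\ref{eq:small}) and Lemma~\ref{lmm:pipe}. All other legs are unchanged, and those of them not on $P'$ are not on $Q$. This gives the rest of (S2). It also gives (S3), because legs leading to hubs of $P'$ lie outside $U$.

For (S1), first take a hub in $U\setminus\{u\}$. The clauses of its pipes, and the feeding clauses along the tree, hold by construction. The other legs leading to it lie outside $U$ and are quiet by (S3) for $M$. A unit clause can occur only if the hub is $v$ and lies in the last layer. Since $\sigma$ does not touch $v$, neither $R_v$ nor its parent has a seed. So the parent is quiet, $R_v$ is entirely false, and the unit clause holds.

Now take a hub outside $U$. Its clauses held in $M$. The only changed variables in them are exit variables of legs $\alpha$ in $U$, and these occur negatively. By Lemma~\ref{lmm:pipe}, those that are true in $M'$ lie in $\cl(A_\alpha)$. All of $\cl(A_\alpha)$ is true in $M$, because either $M$ satisfies the clauses of $\alpha$, or $\alpha$ lies in $v$ and $A_\alpha=\emptyset$. So the clauses still hold.
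\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:term}]
The upper bound is Lemma~\ref{lmm:narrow}. For the lower bound fix a $(w-1)$-tree closed for $F$. A position \emph{supports} a node if no possible assignment falsifies a hypothesis of that node. We prove the following by induction from the leaves.
\begin{quote}
Let $0\leq s\leq B$, and let a node be supported by a position $(\rho,P)$ with $|\rho|\leq sw$ and with head in a layer at most $2sw$. Then the subtree of that node has at least $2^{B-s}$ leaves.
\end{quote}
The initial position supports the root with $s=0$, so the theorem then follows from Lemma~\ref{lmm:tree}.

The claim is trivial for $s=B$, so let $s<B$. Then Lemma~\ref{lmm:extend} applies to every set of at most $w$ variables. Suppose the node is a leaf, and let $C$ be the clause falsified there. It has at most $w$ variables, so some possible assignment sets them all. This assignment falsifies either $C$ or one of the hypotheses $\neg x$ with $x\in C$. Neither can happen, so the node is not a leaf. Let $T$ be its query.

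If $T$ is not a possible assignment, the same position supports the false child. If no $\{\neg x\}$ with $x\in T$ is possible, it supports the true child. In both cases the inductive hypothesis for that child, with the same $s$, suffices.

Otherwise both $T$ and some $\{\neg x\}$ with $x\in T$ are possible. Lemma~\ref{lmm:local} gives positions $(\rho\cup T,P')$ and $(\rho\cup\{\neg x\},P'')$ that meet the bounds for $s+1$. An assignment possible at the first is possible at $(\rho,P)$ and consistent with $T$. So the first position supports the true child. In the same way the second supports the false child. Each of the two subtrees has at least $2^{B-s-1}$ leaves.
\end{proof}

The same formulas separate the systems $\mathsf{RTL}(l)$ of~\cite{joh13}, in which a tree-like \Res refutation may reuse earlier clauses of width at most $l$ as lemmas. A \Res refutation of width $w$ unfolds into an $\mathsf{RTL}(w)$ refutation of linear size. On the other hand, an $\mathsf{RTL}(w-1)$ refutation of size $S$ gives a closed $(w-1)$-tree with $O(S^2)$ leaves. Query the negations of the lemmas in the order in which they are derived. On a true edge, follow the derivation of that lemma by querying its resolved variables. After the last false edge, follow the whole refutation in the same way. So $F$ needs size $\Omega(2^{B/2})$ in $\mathsf{RTL}(w-1)$, and this hierarchy too is strict up to polynomially large levels.

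\end{document}
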